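# Lying Is as Strong as Acting: A Dichotomy for History-Dependent SA-MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a state-adversarial Markov decision process (SA-MDP), the adversary chooses what the agent sees but has no direct influence on transitions or rewards. Kaplowitz et al. (2026) solve history-dependent SA-MDPs by reducing them to zero-sum one-sided partially observable stochastic games, whose adversary does have such influence. We ask which one-sided games can be obtained from SA-MDPs with a given perturbation structure, and prove a dichotomy. If the maximal sets of confusable readings are disjoint, the SA-MDP is a POMDP and one memoryless attack is always optimal. If any two of them overlap, SA-MDPs with that structure simulate *every* one-sided game. The simulation is exact and of polynomial size, works for all horizons and discount factors at once, and maps equilibria in both directions. The same condition decides whether the largest advantage of a history-dependent adversary over a Markovian one is zero or the whole reward range, and whether normalized values must converge as the discount factor tends to one.

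## 1 Introduction

An adversary that perturbs observations looks much weaker than one that takes actions. Its choices enter neither the transition kernel nor the reward. The environment never learns what it reported, and the agent is free to ignore it.

Kaplowitz et al. (2026) compute history-dependent equilibria of SA-MDPs by passing to a zero-sum one-sided partially observable stochastic game (OS-POSG) and running a general solver. One might expect the resulting games to form a small and well-behaved subclass, especially when the perturbations are as simple as in their main example, where each of three states is reported as itself or as its successor.

We show that this three-point perturbation already gives all OS-POSGs, and we determine which other perturbations do. Call a perturbation structure *partitional* if its maximal confusable sets are disjoint, and *overlapping* otherwise. Our results are as follows.

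| | Partitional | Overlapping |
|---|---|---|
| Games obtained (Theorem 2.3) | only POMDPs | all OS-POSGs |
| One attack is optimal for all initial distributions (Theorem 2.8) | always | not always |
| Supremum of the adversary's gain from history (Theorem 2.8) | zero | the whole reward range |
| The normalized value converges as $\gamma\to1$ (Corollary 3.3) | always | not always |

The main construction has the agent execute the adversary's move. The move is encrypted, so the agent cannot read it, and mixed with tests, so the agent cannot profitably alter it. Decoy states then make this protocol work even when no two readings can be told apart with certainty.

### 1.1 Related Work

Zhang et al. (2020) introduced SA-MDPs, and Zhang et al. (2021) observed that a fixed Markovian attack leaves the agent with a POMDP. McMahan et al. (2024) reduce defense against observation attacks to a partially observable turn-based game. Kaplowitz et al. (2026) reduce it to the OS-POSGs of Horák et al. (2023). They also show that the agent may lack a policy that is optimal for all initial distributions, and give an example in which history helps the adversary. Kraske et al. (2026) compare fixed and history-dependent observation perturbations against a given policy.

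The closest equivalences concern robust POMDPs. Bovy et al. (2024) move uncertainty from the observations into the transitions. Latha et al. (2026a,b) give reductions in both directions between rectangular robust POMDPs and partially observable games, using an adversary that selects transition probabilities. Bovy et al. (2025) move uncertainty from transitions into observations when the adversary selects one of finitely many environments, once. In our converse the simulated adversary moves adaptively at every stage, the simulating adversary controls only observations, and the perturbation structure is prescribed in advance. We know of no earlier converse of this kind.

Van Ommen et al. (2016) study the one-shot game in which an adversary reveals a set containing the true outcome. Partitions are the easy case there too, and our Lemma 2.4 is a dynamic form of their message subsumption lemma. Ziliotto (2016) proved that games with one informed player can lack a limit value. Our example in Section 3.2 uses his waiting mechanism, coupled with a second component in the manner of Sorin and Vigeral (2015).

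We also borrow the one-time pad, hidden tests of an untrusted worker (Golle and Mironov, 2001), and the adversary that imitates a legitimate sender, familiar from arbitrarily varying channels (Csiszár and Narayan, 1988).

### 1.2 Background and Notation

All state, action and observation sets are finite.

**Definition 1.1 (Sensor).** A *sensor* $\Sigma=(X,Y,B)$ consists of readings $X$, reports $Y$, and a nonempty set $B(x)\subseteq Y$ for each $x\in X$. Put $C_y=\{x:y\in B(x)\}$. A set of readings is *confusable* if it lies in some $C_y$. The sensor is *partitional* if its maximal confusable sets are pairwise disjoint, and *overlapping* otherwise.

For example, the three-point sensor $B(i)=\{i,i+1\}$ on $\mathbb Z_3$ is overlapping, since every pair is confusable and the triple is not. So is perturbation by at most an integer $\rho\ge1$ on an interval of at least $2\rho+2$ integers.

An *SA-MDP over $\Sigma$* is a tuple $M=(S,A,R,p,\xi,b)$, where $\xi:S\to X$ gives the reading of each state and $s^0\sim b$. At step $t$, the adversary, who sees $s^t$ and the entire past, chooses $y^t\in B(\xi(s^t))$. The agent, who sees only the reports and its own actions, then chooses $a^t$. It earns $R(s^t,a^t)$, and $s^{t+1}\sim p(\cdot\mid s^t,a^t)$. A set of states is confusable if its set of readings is.

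The usual definition has $X=Y=S$ and $\xi=\mathrm{id}$. Ours is no more general, since reports can be named by states after adding unreachable ones. It lets us hold the perturbation fixed while the dynamics vary.

An *OS-POSG* is a tuple $G=(S,A_1,A_2,O,T,R,b)$. At each stage the players choose $a_1,a_2$ simultaneously, player 1 earns $R(s,a_1,a_2)$, and $(o,s')\sim T(\cdot\mid s,a_1,a_2)$. Player 1 sees only $(a_1,o)$. Player 2 sees the current state and the entire past.

In both models player 1 (the agent) maximizes, player 2 (the adversary) minimizes, and strategies are behavioral and history-dependent. We describe some strategies as procedures with private randomness and memory. By perfect recall, each such procedure is equivalent against all opponents to a behavioral strategy (Kuhn, 1953).

Write $g_t(\sigma_1,\sigma_2)$ for the expected reward at time $t$. For summable weights $\theta_t\ge0$, the game with payoff $\sum_t\theta_tg_t$ has a value, by the finite minimax theorem and truncation. For $\theta_t=\gamma^t$ we call it $V_\gamma$, and set $v_\gamma=(1-\gamma)V_\gamma$. The *guarantee* of a strategy is its payoff against a worst-case opponent.

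## 2 Theoretical Results

Section 2.1 states the dichotomy. Section 2.2 simulates an arbitrary OS-POSG over one particular sensor, and Section 2.3 transfers the simulation to every overlapping sensor. Section 2.4 determines what the adversary can gain from history. We give the constructions here and verify them in Appendix A.

### 2.1 A Dichotomy for Perturbation Sets

**Definition 2.1 (Simulation).** Fix integers $0\le d<D$. For a game $\Gamma$, put $\hat g_{Dt+d}=g_t$, and $\hat g_n=0$ for all other $n$. A game $\Gamma'$, with expected rewards $g'_n$, *simulates $\Gamma$ with period $D$ and offset $d$* if there are maps $\Phi_i$ from player $i$'s strategies in $\Gamma$ to those in $\Gamma'$, and maps $\Psi_i$ in the opposite direction, such that

$$g'_n(\Phi_1\sigma_1,\pi_2)\ \ge\ \hat g_n(\sigma_1,\Psi_2\pi_2),\tag{1}$$

$$g'_n(\pi_1,\Phi_2\sigma_2)\ \le\ \hat g_n(\Psi_1\pi_1,\sigma_2)\tag{2}$$

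for all $n$, all strategies $\sigma_i$ in $\Gamma$, and all strategies $\pi_i$ in $\Gamma'$.

Simulations compose, by composing the maps. Because the inequalities hold at each time separately, a single simulation serves all horizons and discount factors.

**Lemma 2.2.** *Suppose $\Gamma'$ simulates $\Gamma$. Give $\Gamma'$ any summable nonnegative weights $(\theta_n)$, and give $\Gamma$ the weights $(\theta_{Dt+d})_t$. Then none of the four maps worsens a strategy's guarantee, and the two games have the same value. In particular,*

$$V_\beta(\Gamma')=\beta^d\,V_{\beta^D}(\Gamma)\qquad\text{for all }\beta\in(0,1).$$

*For every $\epsilon\ge0$, both $\Phi$ and $\Psi$ send $\epsilon$-Nash equilibria to $2\epsilon$-Nash equilibria.*

**Theorem 2.3 (Dichotomy).** *Let $\Sigma=(X,Y,B)$ be a sensor.*

*(a) If $\Sigma$ is partitional, every SA-MDP over $\Sigma$ simulates, with period 1, the POMDP in which the agent observes the maximal confusable set containing the reading. A single map $X\to Y$ is an optimal attack for all dynamics, rewards, initial distributions and weights.*

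*(b) If $\Sigma$ is overlapping, every OS-POSG $G$ with rewards in $[0,1]$ is simulated by an SA-MDP over $\Sigma$, with period $D=O(\log(2|A_2||O|))$. This SA-MDP is computable in polynomial time from $G$ and $\Sigma$. It has*

$$O\big(D\,|S|\,(|A_2|+|O|)+|X|\big)$$

*states, at most $2|A_1|+|X|$ actions, and rewards of absolute value at most $|X|^2$.*

Part (a) is the easy half, and follows from the next lemma. Part (b) is the composition of Propositions 2.5 and 2.7.

**Lemma 2.4.** *If two SA-MDPs differ only in their sensors and reading maps, and have the same confusable sets of states, then each simulates the other with period 1.*

### 2.2 Making the Agent Carry the Adversary's Move

Let $\Sigma_0$ have readings $\{0,*,1\}$ and

$$B(0)=\{0\},\qquad B(*)=\{0,1\},\qquad B(1)=\{1\}.$$

This is the message structure of the Monty Hall problem. The environment can dictate the reported bit or leave it to the adversary, and the report does not say which happened.

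**Proposition 2.5.** *Every OS-POSG with rewards in $[0,1]$ is simulated by an SA-MDP over $\Sigma_0$ with rewards in $[-1,1]$, period $D=O(\log(2|A_2||O|))$, $O(D|S|(|A_2|+|O|))$ states and $2|A_1|$ actions.*

By duplicating actions and adding observations that never occur, we may assume $A_2=\{0,1\}^\ell$ and $O=\{0,1\}^m$ with $\ell,m\ge1$. This at most doubles each set.

**Actions.** The agent's actions are pairs $(a_1,e)\in A_1\times\{0,1\}$. A coordinate has no effect unless it is mentioned below.

**Stage decomposition.** A stage of $G$ at state $s$ becomes a *round* of $D=2\ell+1+m$ steps. The round begins with a fresh uniform $c\in\{1,2\}$ and an empty word $w$.

1. *Relay ($2\ell$ steps).* These steps form two blocks of length $\ell$. Steps in block $c$ are *live*, and the others are *tests*. At each step the state contains a fresh uniform bit $k$.
   - On a live step the reading is $*$, and $e\oplus k$ is appended to $w$.
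   - On a test the reading is $k$. If $e\ne k$, play moves to an absorbing state $\bot$, whose reading is $0$.
2. *Move (one step).* The reading is $0$. The agent's coordinate $a_1$ is used to draw $(o,s')\sim T(\cdot\mid s,a_1,w)$.
3. *Broadcast ($m$ steps).* The readings are the successive bits of $o$. The next round then starts from $s'$.

**Reward.** The move step pays $R(s,a_1,w)$, the state $\bot$ pays $-1$ per step, and all other steps pay $0$. The offset is $d=2\ell$.

**State space.** A state records its position in the round. It also records $(s,c,w,k)$ during the relay, $(s,w)$ at the move, and $(s',o)$ during the broadcast. This gives the stated size. The first round starts from $s\sim b$.

Say that the agent *echoes* at a relay step if $e$ equals the report. Against an echoing agent, the adversary can write any $a_2$ into $w$ by reporting $a_{2,j}\oplus k$ on the $j$th live step. All relay reports then look like fair coins to the agent, so they reveal neither $a_2$ nor $c$. The first failure to echo therefore leads to $\bot$ with probability $1/2$, which cancels any possible gain.

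### 2.3 Decoy States and General Overlapping Sensors

The sensor $\Sigma_0$ has two readings that cannot be confused. The three-point sensor on $\mathbb Z_3$ has no such pair, so it offers no direct way to run a test or broadcast an observation. What every overlapping sensor does contain is the following configuration.

**Lemma 2.6.** *If $\Sigma$ is overlapping, there are a nonempty $F\subseteq X$ and $u,v\in X\setminus F$ such that $F\cup\{u\}$ and $F\cup\{v\}$ are confusable, but $F\cup\{u,v\}$ is not.*

A report that is consistent with all of $F$ must therefore exclude $u$ or $v$. We add decoy states that make it in the adversary's interest to stay consistent with $F$.

**Proposition 2.7.** *Let $\Sigma$ be overlapping, take $F$ from Lemma 2.6, and put $r=|F|+1$. Every SA-MDP $M$ over $\Sigma_0$ with rewards in $[-1,1]$ is simulated with period 1 by an SA-MDP $M'$ over $\Sigma$. It has $r+1$ more states, $r-1$ more actions, and rewards in $[-r^2,r]$.*

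**State space.** Keep the states $S$ of $M$. Replace their readings $0,*,1$ by $u,f_0,v$ respectively, for a fixed $f_0\in F$. For each $f\in F$, add a *decoy* $z_f$ with reading $f$. Add absorbing states *win* and *lose* with arbitrary readings. The initial distribution is

$$\frac1r\Big(b+\sum_{f\in F}\delta_{z_f}\Big).$$

**Original actions.** On $S$, these have the same transitions as in $M$ and pay $rR(s,a)$. At a decoy, they pay $0$ and leave the state unchanged.

**Calls.** For each $f\in F$, a new action $\mathrm{call}_f$ asserts that the state is not $z_f$. At $z_f$ it leads to *lose*. At any other decoy, or in $S$, it leads to *win*. From the step of the call onward, the reward per step is $-r^2$ in the first case and $r$ in the second.

If a report excludes some $f\in F$, the agent calls and wins. Otherwise the report can be decoded as a legal report of $\Sigma_0$. The adversary, for its part, makes calls unprofitable by acting out an imaginary play of $M$ whenever the true state is a decoy.

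**Consequence for computation.** Theorem 2.3(b) gives a polynomial-time reduction for rational discount factors, without taking a $D$th root. Given $\gamma$, put $\beta=1-(1-\gamma)/D$, so that $\beta^D\ge\gamma$. Modify $G$ so that after each stage, with probability $1-\gamma/\beta^D$, it enters an absorbing state of reward zero, emitting an existing observation. The modified game at discount $\beta^D$ has the payoffs of $G$ at discount $\gamma$. Its simulation $M'$ therefore satisfies

$$V_\beta(M')=\beta^dV_\gamma(G),\qquad \beta^d\ge(1-1/D)^{D-1}>1/3.$$

The maps $\Psi_i$ in our proofs run a given strategy online as a black box. Hence a solver for SA-MDPs over any one overlapping sensor solves all OS-POSGs. The cost is a polynomial increase in size, a logarithmic factor in the effective horizon $1/(1-\gamma)$, and a constant factor in accuracy.

### 2.4 How Much History Can Matter

In the example of Kaplowitz et al. (2026), history dependence lowers the value by $1/4$, with terminal payoffs in $[-2,2]$. We determine the supremum of this gap for every sensor. We also settle the adversary's version of their question about universal policies. An adversary is *Markovian* if its report distribution depends only on the current state and time.

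**Theorem 2.8.** *Let $\Sigma$ be overlapping.*

*(a) There is an SA-MDP over $\Sigma$ in which no adversary strategy is optimal for all initial distributions.*

*(b) For every $\delta>0$, there are an SA-MDP over $\Sigma$ with rewards in $\{0,1\}$ and a discount factor $\gamma$ such that $v_\gamma\le\delta$, while one agent policy earns normalized return at least $1-\delta$ against every Markovian adversary.*

For partitional sensors, Theorem 2.3(a) provides a universal Markovian attack, so the gap is zero.

## 3 Examples

### 3.1 Perturbing Each Pixel by One Level

The simulation can be realized in the standard setting, where the unperturbed observation is the full state and the perturbation sets are norm balls.

**Corollary 3.1.** *Every OS-POSG with rewards in $[0,1]$ is simulated by an SA-MDP of polynomial size whose states form an integer box, with $B(s)=\{s':\|s-s'\|_\infty\le1\}$.*

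*Proof.* Let the SA-MDP of Proposition 2.5 have $N$ states. Embed them in $\{0,\dots,4\}\times\{0,1\}^{\lceil\log_2N\rceil}$. The first coordinate is $0$, $2$ or $4$ for reading $0$, $*$ or $1$, and the remaining coordinates name the state. The other points of the box are unreachable. A set of embedded states lies in a ball of radius 1 exactly when its first coordinates do not include both $0$ and $4$. These are the confusable sets under $\Sigma_0$, so Lemma 2.4 applies to the embedded states. ∎

### 3.2 An SA-MDP Without a Limit Value

The normalized discounted value of every finite POMDP converges as $\gamma\to1$ (Rosenberg et al., 2002). For SA-MDPs this fails even when each report leaves at most two candidates for the state.

Our example has eight states. Its reports are the sets

$$\{s_0,s_*\},\quad\{s_*,s_1\},\quad\{q_-,q_+\},\quad\{q_0\},\quad\{\top\},\quad\{\bot\},$$

and the adversary must report one that contains the state. The states $\top$ and $\bot$ are absorbing, with rewards $1$ and $0$. The initial distribution is $\mu=\frac14s_0+\frac14s_*+\frac12s_1$. The other rewards and transitions are:

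| State | Reward | Action 1 | Action 2 | Action 3 |
|---|---|---|---|---|
| $s_0$ | 1 | $\mu$ | $q_0$ | $\bot$ |
| $s_*$ | 1 | $q_0$ | $\top$ | $\mu$ |
| $s_1$ | 1 | $\bot$ | $\bot$ | $\mu$ |
| $q_0,\ q_-$ | 0 | $\frac12q_0+\frac14q_-+\frac14q_+$ | $\bot$ | $\bot$ |
| $q_+$ | 0 | $\frac12q_0+\frac12q_+$ | $\mu$ | $\mu$ |

By Lemma 2.4, an equivalent game has $B(i)=\{i,i+1\}$ on a cycle, with unreachable states separating the groups.

**Proposition 3.2.** *In this SA-MDP,*

$$\liminf_{\gamma\to1}v_\gamma=\tfrac25,\qquad\limsup_{\gamma\to1}v_\gamma=\sqrt2-1.$$

Appendix B gives the analysis. Theorem 2.3 carries the oscillation to every overlapping sensor. A strategy has *finite memory* if a finite stochastic automaton implements it.

**Corollary 3.3.** *The limit $\lim_{\gamma\to1}v_\gamma$ exists in every SA-MDP over $\Sigma$ if and only if $\Sigma$ is partitional. If $\Sigma$ is overlapping, there are an SA-MDP over $\Sigma$ and an $\epsilon>0$ such that no finite-memory strategy of either player is $\epsilon$-optimal, in normalized return, for all $\gamma$ sufficiently close to 1.*

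In particular the dichotomy is strict: no partitional sensor simulates all OS-POSGs.

### 3.3 Limitations

As in Kaplowitz et al. (2026), the agent does not observe rewards. The decoy construction needs this assumption. Our negative results concern worst-case dynamics, so particular environments may be much easier. The oscillation does not affect the use of $\gamma$ near 1 to encode a fixed finite horizon. We do not classify noisy sensors, where the adversary selects a report distribution from a constrained set.

## 4 Conclusions

The reduction from SA-MDPs to one-sided games has an exact converse, and any single overlap between maximal confusable sets is enough for it. Fixing the sensor thus leaves either POMDPs or the whole class of OS-POSGs. An intermediate class must also restrict something else, such as the dynamics or the number of states that share a reading.

## Impact Statement

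This work is theoretical. Theorem 2.8 shows that robustness to all Markovian attacks can coexist with almost total failure against a history-dependent attack of the same radius, which is relevant to how defenses are evaluated.

## A Proofs

### A.1 Proof of Lemma 2.2

Let $J$ and $J'$ be the weighted payoffs. Write $\underline J(\sigma_1)=\inf_{\sigma_2}J$ and $\overline J(\sigma_2)=\sup_{\sigma_1}J$, and likewise for $J'$. Summing (1) against the weights gives $J'(\Phi_1\sigma_1,\pi_2)\ge J(\sigma_1,\Psi_2\pi_2)$. Taking the infimum over $\pi_2$, or the supremum over $\sigma_1$, yields

$$\underline J'(\Phi_1\sigma_1)\ge\underline J(\sigma_1),\qquad \overline J(\Psi_2\pi_2)\le\overline J'(\pi_2).$$

In the same way, (2) yields

$$\overline J'(\Phi_2\sigma_2)\le\overline J(\sigma_2),\qquad \underline J(\Psi_1\pi_1)\ge\underline J'(\pi_1).$$

Hence the values agree, and neither $\Phi$ nor $\Psi$ increases the difference between the two guarantees of a strategy pair. That difference is at most $2\epsilon$ at an $\epsilon$-Nash equilibrium. Conversely, a pair with difference at most $2\epsilon$ is a $2\epsilon$-Nash equilibrium. ∎

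### A.2 Proof of Lemma 2.4 and Theorem 2.3(a)

Let the report sets be $Y$ and $Y'$. The states at which a report $y$ is legal form a confusable set. Hence there is a map $h:Y\to Y'$ such that $h(y)$ is legal wherever $y$ is. Choose $h':Y'\to Y$ in the same way.

Let $\Phi_1\sigma_1$ apply $h'$ to incoming reports and follow $\sigma_1$. Let $\Psi_2\pi_2$ run $\pi_2$ and apply $h'$ to its reports. The two strategy pairs in (1) then generate the same law of states and actions. Defining $\Psi_1$ and $\Phi_2$ with $h$ gives equality in (2). This proves the lemma.

Now let $\Sigma$ be partitional. The sensor that must report the block containing $x$ has the same confusable sets as $\Sigma$, and it defines the stated POMDP. There the adversary has only one strategy, which is therefore optimal. Its image under $\Phi_2$ reports, for each block $C$, a fixed $y$ with $C_y=C$. This attack depends only on $\Sigma$, and it is optimal by Lemma 2.2. ∎

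### A.3 Proof of Proposition 2.5

Let $M$ be the SA-MDP of Section 2.2.

**Inequality (1).** The policy $\Phi_1\sigma_1$ echoes at every relay step. At a move step it applies $\sigma_1$ to its earlier moves and the observations broadcast so far. All unused action coordinates are held fixed.

The strategy $\Psi_2\pi_2$ maintains a private history of $M$. At state $s$ of $G$, it samples $c$ and the bits $k$, and runs $\pi_2$ through the relay against an echoing agent. It plays the resulting word $w$ as $a_2$. This requires no knowledge of the current $a_1$. After observing $(a_1,o,s')$, it appends the move and broadcast steps, whose reports are forced.

Test reports are forced too, so an echoing agent never reaches $\bot$. By induction on rounds, the sequence of tuples $(s,a_1,w,o)$ in $M$ has the law of the sequence $(s,a_1,a_2,o)$ in $G$. Thus (1) holds with equality.

**Inequality (2).** At the start of each round, $\Phi_2\sigma_2$ draws $a_2$ from $\sigma_2$, applied to the history of $G$ encoded by the play so far. On the $j$th live step it reports $a_{2,j}\oplus k$. Once the agent has failed to echo, it follows a fixed legal rule.

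The strategy $\Psi_1\pi_1$ runs $\pi_1$ privately. It supplies an independent fair coin $y_n$ as the report at each relay step $n$, the report $0$ at the move step, and the bits of the received observation during the broadcast. In $G$ it plays the coordinate $a_1$ selected at the move step. Let $\tau\le\infty$ be the first relay step at which $\pi_1$ fails to echo. From then on, $\Psi_1\pi_1$ plays a fixed action.

We couple the two games. Generate a play of $G$ under $(\Psi_1\pi_1,\sigma_2)$, including the private run of $\pi_1$. Independently, draw a uniform $c$ for each round. For relay steps $n\le\tau$, define

$$k_n=\begin{cases}y_n&\text{on a test,}\\ y_n\oplus a_{2,j}&\text{on the $j$th live step,}\end{cases}$$

where $a_2$ is player 2's action in that stage.

Condition on all steps before $n$ and on the current $c$ and $a_2$. The bit $y_n$ is then uniform, and hence so is $k_n$. Moreover, $y_n$ is exactly the report that $\Phi_2\sigma_2$ makes given $k_n$. Up to and including step $\tau$, we have therefore constructed a play of $M$ under $(\pi_1,\Phi_2\sigma_2)$. Continue it according to these strategies.

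Fix $n$. Let $\rho'_n$ be the reward in $M$, and let $\hat\rho_n\ge0$ be the reward in $G$, padded with zeros as in Definition 2.1. On $\{\tau\ge n\}$ the two are equal.

The time $\tau$ is independent of the variables $c$, and each relay step is a test for exactly one of the two values of $c$. So, given $\tau=i<n$, with probability $1/2$ the play is in $\bot$ from step $i+1$ onward. Otherwise its reward is at most 1. Hence

$$\mathbb E[\rho'_n\mathbf 1_{\tau<n}]\le\big(-\tfrac12+\tfrac12\big)\Pr(\tau<n)=0\le\mathbb E[\hat\rho_n\mathbf 1_{\tau<n}].$$

Adding the contribution of $\{\tau\ge n\}$ proves (2). ∎

### A.4 Proof of Lemma 2.6

Take distinct maximal confusable sets $C,C'$ that intersect, and take $v\in C'\setminus C$. The set $(C\cap C')\cup\{v\}$ is confusable, while $C\cup\{v\}$ is not, by maximality. Add the elements of $C\setminus C'$ to the first set one at a time. Let $u$ be the first element that destroys confusability, and let $F\cup\{v\}$, with $F\subseteq C$, be the set just before $u$ is added. Then $F\supseteq C\cap C'$ is nonempty, and $F\cup\{u\}\subseteq C$ is confusable. This search takes polynomial time, since maximal confusable sets are among the sets $C_y$. ∎

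### A.5 Proof of Proposition 2.7

**Inequality (1).** Call a report $y$ *complete* if $F\subseteq C_y$. Decode a complete report as $0$ if $u\in C_y$, and as $1$ otherwise. At a state of $S$, the decoded bit is a legal report in $M$:

- Reading $u$ gives $u\in C_y$, so the bit is $0$.
- Reading $v$ gives $F\cup\{v\}\subseteq C_y$. Then $u\notin C_y$ by Lemma 2.6, so the bit is $1$.
- Reading $f_0$ stands for $*$, where both bits are legal.

The policy $\Phi_1\sigma_1$ follows $\sigma_1$ on the decoded bits while reports are complete. At the first incomplete report $y$, it plays $\mathrm{call}_f$ for some $f\in F\setminus C_y$. This call wins, because $y$ is illegal at $z_f$.

The strategy $\Psi_2\pi_2$ runs $\pi_2$ on the true states and actions, and sends the decoded bits. From the first incomplete report onward, it follows a fixed legal rule.

With probability $1/r$, the play of $M'$ starts in $S$. In that case, couple it with the play of $M$ until the call. Before the call, its reward is $r$ times the reward in $M$. From the call onward its reward is $r$, which is at least $r$ times the reward in $M$. If play starts at a decoy, every reward is $0$ or $r$. Averaging over the start gives (1).

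**Inequality (2).** Fix reports $y_0,y_1$ with $C_{y_0}\supseteq F\cup\{u\}$ and $C_{y_1}\supseteq F\cup\{v\}$.

If play starts in $S$, the strategy $\Phi_2\sigma_2$ runs $\sigma_2$ and sends $y_i$ in place of the bit $i$. If play starts at a decoy, it does the same on a privately sampled play of $M$, started from $b$ and driven by the agent's actual actions. These reports are legal in both cases. After a call it follows a fixed legal rule.

The policy $\Psi_1\pi_1$ gives $y_i$ to $\pi_1$ on receiving the bit $i$. It copies the actions of $\pi_1$ until the time $\tau\le\infty$ of the first call. From $\tau$ onward it plays a fixed action.

Generate a play of $M$ under $(\Psi_1\pi_1,\sigma_2)$, and an independent uniform $Z\in F\cup\{\mathrm{real}\}$. If $Z=\mathrm{real}$, regard this play as the true play of $M'$. If $Z=f$, regard it as the adversary's private play while the true state is $z_f$. Up to and including the call, this gives the law of $M'$ under $(\pi_1,\Phi_2\sigma_2)$.

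Condition on the play of $M$ and the private run of $\pi_1$, and average over $Z$. At a time $n<\tau$, the average reward in $M'$ is

$$\tfrac1r\cdot rR(s^n,a^n)=R(s^n,a^n).$$

At a time $n\ge\tau$, the call has lost for exactly one of the $r$ values of $Z$. The average reward is then

$$\frac{(r-1)r-r^2}{r}=-1\le R(s^n,a^n).$$

This proves (2), and completes the proof of Theorem 2.3(b). ∎

### A.6 Proof of Theorem 2.8

Take $F,u,v$ from Lemma 2.6. A *channel* is a kernel $K$ with $K(\cdot\mid x)$ supported on $B(x)$. No channel has identical rows on all of $F\cup\{u,v\}$, since a report in their common support would make this set confusable.

**(a)** Take one state for each reading in $F\cup\{u,v\}$. The agent guesses the state once and earns 1 if it is right. Play then enters an absorbing state of reward zero.

The first move of any adversary strategy is a channel $K$. Under the uniform prior on a confusable set $C$, the agent's best response earns

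$$\frac1{|C|}\sum_y\max_{x\in C}K(y\mid x)\ \ge\ \frac1{|C|}.$$

Equality holds exactly when the rows of $K$ agree on $C$, and a constant report achieves it. A universal attack would therefore have identical rows on $F\cup\{u\}$ and on $F\cup\{v\}$. Since $F\neq\emptyset$, the rows would agree on the union, which is impossible.

**(b)** Let $P$ be the set of ordered pairs $c=(c_0,c_1)$ such that $\{c_0,c_1\}$ is confusable, including pairs with $c_0=c_1$. For $i\in\{0,1\}$, let $\mathcal K_i$ be the set of laws of $(c,y)$ obtained by drawing $c$ uniformly from $P$ and $y\sim K(\cdot\mid c_i)$, for some channel $K$.

The sets $\mathcal K_0,\mathcal K_1$ are compact and convex. They are also disjoint. A common law would give channels with $K_0(\cdot\mid c_0)=K_1(\cdot\mid c_1)$ for all $c\in P$. The diagonal pairs force $K_0=K_1$. The pairs $(f,u)$ and $(f,v)$, for $f\in F$, then force identical rows on $F\cup\{u,v\}$.

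By strict separation, there are $\varphi:P\times Y\to[-1,1]$ and $\eta>0$ with

$$\mathbb E\varphi\le-\eta\ \text{ on }\mathcal K_0,\qquad \mathbb E\varphi\ge\eta\ \text{ on }\mathcal K_1.$$

*The game.* A uniform secret $\omega\in\{0,1\}^L$ is drawn at the start. Each bit $\omega_j$ is given $N$ rounds of two steps. In the first step, the state is $(t,\omega)$, the reading is a constant, and the agent chooses $c\in P$. In the second, the state is $(t+1,\omega,c_{\omega_j})$, the reading is $c_{\omega_j}$, and the action has no effect. After all rounds, the agent guesses $\omega$ at one more step with constant reading. A correct guess leads to an absorbing state of reward 1, and a wrong guess to one of reward 0. All other rewards are 0.

*History-dependent adversary.* At each second step it sends a report that is legal for both $c_0$ and $c_1$, chosen as a function of $c$ alone. Its other reports up to the guess are constant. The guess is then independent of $\omega$, so $v_\gamma\le2^{-L}$.

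*Markovian adversary.* Let the agent choose the pairs independently and uniformly. It guesses $\omega_j=1$ exactly when the sum of $\varphi(c,y)$ over that bit's rounds is positive, where $y$ is the second-step report. Given $\omega$, the pairs $(c,y)$ in these rounds are independent and have laws in $\mathcal K_{\omega_j}$. By Hoeffding's inequality and a union bound, the normalized return is at least

$$\gamma^{2NL+1}\big(1-Le^{-N\eta^2/2}\big).$$

Choose $L$ large, then $N$ large, then $\gamma$ close to 1. ∎

## B Analysis of the SA-MDP Without a Limit Value

### B.1 Proof of Proposition 3.2

Put $\lambda=1-\gamma$. Let $W=v_\gamma$ and $U$ be the normalized values from $\mu$ and from $q_0$. Every transition into $\{s_0,s_*,s_1\}$ is a fresh draw from $\mu$. The next report tells the agent whenever such a draw, or a transition to $q_0$, $\top$ or $\bot$, has occurred. The continuation values at these times are therefore $W$, $U$, $1$ and $0$, whatever the past.

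**From $q_0$.** The adversary has no choices in this part of the game. After $n$ consecutive reports $\{q_-,q_+\}$, the state is $q_-$ with probability $2^{-n}$. Action 1 increases this count or resets it to zero, with equal probabilities. This is a discounted MDP on the count, so an optimal policy leaves when the count first reaches some fixed $n$.

Let $T_n$ be that time and put $E_n=\mathbb E\gamma^{T_n}$. Then $E_0=1$ and $E_{n+1}=\gamma E_n(1+E_{n+1})/2$. Solving,

$$E_n=\frac1{1+d_n},\qquad d_n=\frac{2\lambda}{1+\lambda}\big((2/\gamma)^n-1\big).$$

Hence $U=\max_n\gamma E_n(1-2^{-n})W=(1-\alpha)W$, where

$$\alpha=\min_{n\ge0}\frac{d_n+\lambda+\gamma2^{-n}}{1+d_n}.$$

Taking $2^{-n}$ of order $\sqrt\lambda$ shows that $\alpha=O(\sqrt\lambda)$. A minimizer must therefore have $d_n=O(\sqrt\lambda)$ and $2^{-n}=O(\sqrt\lambda)$. So $2^n=\Theta(\lambda^{-1/2})$ and $\gamma^n\to1$, which gives

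$$\alpha=(1+o(1))\min_n\big(2^{-n}+\lambda2^{n+1}\big).$$

Write $2^{-n}=\zeta\sqrt{2\lambda}$. The expression being minimized is $\sqrt{2\lambda}\,(\zeta+1/\zeta)$. The best available $\zeta$ sweeps $[1/\sqrt2,\sqrt2]$ repeatedly as $\lambda\to0$. Therefore

$$\liminf_{\lambda\to0}\frac{\alpha}{\sqrt\lambda}=2\sqrt2,\qquad\limsup_{\lambda\to0}\frac{\alpha}{\sqrt\lambda}=3.\tag{3}$$

**From $\mu$.** Suppose the adversary reports $\{s_0,s_*\}$ at $s_*$ with probability $x$. The table gives four times each report's contribution to the expected continuation value.

| Report | Action 1 | Action 2 | Action 3 |
|---|---|---|---|
| $\{s_0,s_*\}$ | $W+xU$ | $U+x$ | $xW$ |
| $\{s_*,s_1\}$ | $(1-x)U$ | $1-x$ | $(3-x)W$ |

Dropping the dominated entries gives

$$W=\lambda+\frac\gamma4\min_{x\in[0,1]}\Big[\max\{W+xU,\ U+x\}+\max\{1-x,\ (3-x)W\}\Big].\tag{4}$$

After substituting $U=(1-\alpha)W$, the right side is a $\gamma$-contraction in $W$. So (4) has a unique solution in $[0,1]$.

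For $W\ge1/3$, the second maximum is $(3-x)W$, and the bracket equals

$$\max\{4W-x(W-U),\ 3W+U+x(1-W)\}.$$

Its minimum is $4W-(W-U)^2/(1-U)$, attained at $x=(W-U)/(1-U)\in[0,1]$. On $[1/3,1]$, equation (4) is thus equivalent to

$$4\lambda(1-W)(1-W+\alpha W)=\gamma\alpha^2W^2.\tag{5}$$

At $W=1/3$, the left side is at least $16\lambda/9$, and by (3) the right side is at most $(1+o(1))\lambda$. At $W=1$, the left side is zero and the right side is positive. For small $\lambda$, (5) therefore has a root in $[1/3,1]$, and this root is the value. Dividing (5) by $\lambda$ and using $\alpha\to0$ gives

$$W=\frac{2}{2+\alpha/\sqrt\lambda}+o(1).$$

The proposition now follows from (3). ∎

### B.2 Proof of Corollary 3.3

For partitional sensors, convergence follows from Theorem 2.3(a) and the convergence theorem for finite POMDPs (Rosenberg et al., 2002).

Let $\Sigma$ be overlapping, and let $M$ be the example of Section 3.2. Split each step into a reporting stage and an acting stage, as in Kaplowitz et al. (2026). Pay the unscaled reward at the acting stage, and treat infeasible actions as copies of a feasible one. This gives an OS-POSG $G$ with rewards in $[0,1]$ and $V_\beta(G)=\beta V_{\beta^2}(M)$. Simulate $G$ by an SA-MDP $M'$ over $\Sigma$. By Lemma 2.2,

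$$v_\beta(M')=\frac{(1-\beta)\beta^{d+D}}{1-\beta^{2D}}\;v_{\beta^{2D}}(M).$$

The prefactor tends to $1/(2D)$. Hence $\Delta=\limsup v_\beta(M')-\liminf v_\beta(M')$ is positive.

Finally, fix a finite-memory strategy of either player in $M'$. The opponent faces a finite POMDP whose state includes the automaton's memory. The strategy's normalized guarantee therefore converges as $\beta\to1$. For the agent the limit is at most $\liminf v_\beta(M')$, and for the adversary it is at least $\limsup v_\beta(M')$. In both cases the strategy fails to be $\Delta/2$-optimal along a sequence of discount factors tending to 1. ∎
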